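# Longest runs of the network simplex method

Claude

*Autonomous unpublished manuscript*

Cunningham's leaving rule makes the network simplex method finite for every choice of entering edges, because no basis can recur. We show that, when the entering edge is unrestricted, the number of bases is the true worst case on a logarithmic scale. For the minimum cost flow problem, every simple digraph with $m$ vertices, $n$ edges and vertex connectivity $\omega(\log m)$ admits data and a run through $2^{(1-o(1))n}$ basic solutions, while it has at most $2^{(1+o(1))n}$ bases. For the transshipment problem, the worst case over simple digraphs with at most $n$ edges is $(\Theta(n/m))^m$ when $m\le n\le m^2/\log m$. On the complete digraph it is $m^{m-o(m)}$.

## 1. Introduction

Throughout, $G$ is a connected directed graph without loops, having $m\ge2$ vertices and $n$ edges. Its incidence matrix $A$ has $+1$ at heads and $-1$ at tails. We call $G$ *simple* if no two edges have the same tail and the same head. Connectivity means vertex connectivity of the underlying undirected graph, and logarithms are to base 2. We consider the transshipment problem

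$$\min\{cx:\ Ax=b,\ x\ge 0\}\tag{1}$$

and the minimum cost flow problem

$$\min\{cx:\ Ax=b,\ 0\le x\le u\}.\tag{2}$$

Cunningham [6] proved that the simplex method for either problem is finite if it maintains strongly feasible bases. Barr, Glover and Klingman [2] found the same device for assignment problems. Only the leaving edge is prescribed, so the guarantee covers every entering rule. The bound that it supplies is the number of bases. If $G$ has $\tau(G)$ spanning trees and $n\ge m$, this number is at most

$$\tau(G)\le\binom n{m-1}\le\Big(\frac{3n}m\Big)^m\ \text{ for (1)},\qquad 2^n\Big(\frac{3n}m\Big)^m\ \text{ for (2)}.\tag{3}$$

For general linear programs, Klee and Minty [11] showed that the simplex method can visit every feasible basis. For networks, the examples of Edmonds [9], Zadeh [14], Cunningham [7], and Disser and Skutella [8] take $2^{\Theta(m)}$ iterations, in some cases under a standard entering rule. On dense graphs this is far below (3).

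Longer sequences are known in related settings. Pak [13] found monotone paths of length $\Omega((m/2)!)$ on the assignment polytope, and Blanchard, De Loera and Louveaux [3] obtained results of this kind for other polytopes. These are paths along edges of degenerate polytopes, rather than sequences of pivots. Ashutosh et al. [1] gave improving sequences of length $\Omega(k^{m/2})$ for deterministic decision processes with $m$ states and $k$ actions per state. We know of no earlier lower bound exceeding $m^{m/2+o(m)}$ for (1) or (2) on simple graphs.

Our purpose is to show that the exponents in (3) cannot be lowered. Let $L_1(G)$ and $L_2(G)$ be the largest numbers of distinct basic solutions that Cunningham's method can visit for (1) and for (2). The maximum is taken over all data, roots, strongly feasible initial bases and choices of entering edges. We prove the following.

- For $m\le n\le m^2/\log m$, some simple $G$ with at most $n$ edges has $L_1(G)\ge (n/(Cm))^m$, where $C$ is an absolute constant (Theorem 1). A similar bound holds for every highly connected symmetric digraph (Theorem 3).
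- If parallel edges are allowed, $L_2(G)\ge 2^{(1-\varepsilon)n}$ is attained for arbitrarily large $n$, with a number of vertices that depends only on $\varepsilon$ (Theorem 2).
- Every simple $G$ of connectivity $\omega(\log m)$ has $L_2(G)=2^{(1\pm o(1))n}$ (Theorem 4). For the complete digraph this is $2^{(1\pm o(1))m^2}$.

The examples have exponentially large costs, and their entering edges are chosen by the construction. They therefore limit what can be guaranteed for all entering rules at once. Particular rules can do much better, and Orlin [12] has given a polynomial network simplex algorithm.

Like the earlier examples, ours are counters with geometrically increasing costs. The difficulty is that a tree has only $m-1$ edges, while a counter for (2) needs nearly $n$ digits. Most digits must therefore be stored outside the basis. Section 3 shows how the leaving rule allows one edge to force several others to their unprofitable bounds and then expel them from the tree. The auxiliary edges used for this are shared by all the digits.

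## 2. Preliminaries

We allow infinite capacities, so that (1) is a case of (2). An edge $e=(v,w)$ gives two *arcs*. The forward arc $v\to w$ has cost $c_e$ and *room* $u_e-x_e$. The backward arc $w\to v$ has cost $-c_e$ and room $x_e$. For an arc $f$, we write $c(f)$ for its cost and $u(f)$ for the capacity of its edge. An edge is *empty* if $x_e=0$ and *full* if $x_e=u_e$.

A basis consists of a spanning tree $T$ and a declaration of each other edge as empty or full. Fix a root $r$, and let $\pi_v$ be the cost of the path of arcs from $r$ to $v$ in $T$. A feasible basis is *strongly feasible* if every arc of $T$ pointing away from $r$ has positive room. In this language, an iteration of either algorithm of [6] is as follows.

(i) Choose an *eligible* arc: an arc $f=v\to w$ of an edge outside $T$, having positive room and $\pi_v+c(f)<\pi_w$.

(ii) Let the *apex* be the last common vertex of the tree paths from $r$ to $v$ and to $w$. Form the cycle that runs in $T$ from the apex to $v$, along $f$, and in $T$ back to the apex. Let $\theta$ be the least room on it.

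(iii) Send $\theta$ units round the cycle. The edge of $f$ enters $T$. The first edge of the cycle, counted from the apex, whose arc now has no room leaves $T$.

The iteration is *degenerate* if $\theta=0$. A *run* is a sequence of iterations with finite $\theta$, starting from a strongly feasible basis. It need not be continued to optimality. Every non-degenerate iteration lowers $cx$, and so reaches a new basic solution. We usually specify an initial flow $x$ and put $b=Ax$.

**Proposition 1** (Cunningham [6, Lemmas 1 and 2, Theorems 1 and 4]). *Every basis of a run is strongly feasible, and no basis occurs twice.*

This covers a mixture of finite and infinite capacities, since in a finite run the infinite ones can be replaced by large numbers.

**Proposition 2.** *If $H$ is obtained from $G$ by contracting a forest and deleting edges, then $L_i(G)\ge L_i(H)$ for $i=1,2$. Moreover, $L_2(G)$ does not depend on the directions of the edges.*

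**Proof.** Take a run on $H$, and let $M$ exceed the sum of its values of $\theta$. Give each forest edge cost 0, flow $M$ and capacity $2M$, or infinite capacity in the case of (1). Add the forest to the tree, and choose the root in the component contracted to the root of $H$. Deleted edges are empty and are never chosen to enter.

Forest arcs always keep positive room, and $\pi$ is constant on each component. Each cycle in (ii) contracts to the corresponding cycle of $H$, with apex going to apex. Hence the same edges can enter, and the same edges leave.

For the last assertion, reverse an edge $e$ and replace $x_e$ by $u_e-x_e$ and $c_e$ by $-c_e$. The arcs, with their costs and rooms, are unchanged. ∎

We also need to know that the classical replacement of a bounded edge by a demand vertex (see [10]) respects the leaving rule.

**Proposition 3.** *Let $X\ne r$ be a vertex with $b_X=d>0$, all of whose edges are directed into $X$ and have infinite capacity. Suppose that no edges at $X$ other than $(v,X)$ and $(w,X)$ are basic or are chosen to enter. Then the method acts as if $X$ were replaced by an edge $(v,w)$ of capacity $d$, cost $c_{vX}-c_{wX}$ and flow $x_{vX}$. This edge is non-basic and empty when $X$ is a leaf attached to $w$, non-basic and full when $X$ is a leaf attached to $v$, and basic otherwise.*

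**Proof.** The arcs $v\to w$ and $w\to v$ correspond to the paths $v\to X\to w$ and $w\to X\to v$. Each path has the same cost as its arc. Its first arc has infinite room, and its second has the room of the corresponding arc. Thus strong feasibility, eligibility and $\theta$ agree.

The vertex $X$ is never an apex, because it has at most one child in $T$ and has none when one of its edges enters. Hence the first arcs without room also correspond. ∎

## 3. An exchange procedure

Fix a positive integer $D$. A *frame* is a network whose vertices are $r$ and some *terminals*, with three kinds of edges:

- for each terminal $v$, a number of parallel *buffer edges* $(r,v)$, of cost 0 and capacity 1;
- for each ordered pair of distinct terminals, a *link* of cost 1, whose capacity is infinite or an integer exceeding $D$;
- *working edges* between terminals, with positive integer capacities at most $D$.

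A basis is *at rest* if its tree consists of empty buffer edges and every link is empty. Such a basis is strongly feasible, its flow is integral, and $\pi=0$. It is *ample* if, in addition, every terminal has more than $2D$ full and more than $2D$ empty buffer edges.

**Definition 1.** An *exchange*, for a basis at rest, consists of one or two *drivers* and $\ell\ge0$ *passengers* $g_1,\dots,g_\ell$. These are arcs with positive room, belonging to distinct working edges, such that:

(a) the passengers are vertex-disjoint from one another and from the drivers;

(b) every driver $f$ satisfies $-c(f)>\sum_i(|c(g_i)|+1)$;

(c) one of the following holds:

- there is one driver $f_1$, and $u(f_1)>u(g_1)>\dots>u(g_\ell)$;
- there are two drivers $f_1,f_2$ and one passenger, $u(f_1)<u(g_1)<u(f_1)+u(f_2)$, and the tail of $f_2$ is not the head of $f_1$.

**Lemma 1.** *Given an ample basis and an exchange, there is a run to a basis at rest in which the edges of the exchange have all moved to their opposite bounds. The run contains a non-degenerate iteration. Each edge of the exchange enters once and leaves once, and no other working edge enters. A second driver enters only after the first has left.*

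**Proof.** A *chain* is a directed path consisting of a driver, a link, $g_1$, a link, $g_2$, and so on up to some $g_i$. A driver alone is also a chain. By (b), every non-empty initial part of a chain has negative cost.

Let $Q$ be a chain from $a$ to $z$. We say that the basis is *primed on $Q$* if the tree contains $Q$ and an empty buffer edge $(r,a)$, and all arcs of $Q$ have positive room. Flows remain integral throughout. By strong feasibility, a basic buffer edge is therefore always empty.

*Priming.* Let $Q$ be the chain from $f_1$ through all the passengers, and enter its arcs in order. At each step the head $w$ of the entering arc is still a leaf attached to $r$, so $\pi_w=0$. The arc is eligible, since the part of $Q$ ending at $w$ has negative cost. On the cycle $r\to a\to\dots\to w\to r$, only the last arc has no room. So the buffer edge of $w$ leaves. After these iterations the basis is primed on $Q$.

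*A stroke.* From a basis primed on a chain $Q$ from $a$ to $z$, make the following two iterations.

First enter the backward arc $z\to r$ of a full buffer edge. It is eligible because $\pi_z<0$. The cycle consists of $r\to a$, the chain $Q$, and $z\to r$. Its first arc has room 1 and all its arcs have positive room. So $\theta=1$, and the buffer edge of $a$ leaves. The tree now reaches $a$ through $z$, and $\pi_a=-c(Q)>0$.

Next enter an empty buffer edge $(r,a)$. The cycle again consists of $r\to a$, $Q$ and $z\to r$, but now its last arc has no room. So $\theta=0$. If some arc of $Q$ has no room, the first such arc leaves. Otherwise the buffer edge of $z$ leaves, and the basis is again primed on $Q$.

*Repeating the stroke.* We make strokes until the last driver has no room, adjusting the chain as described below. Passenger $g_i$ runs out of room at stroke $u(g_i)$, and $f_1$ at stroke $u(f_1)$. A second driver runs out at stroke $u(f_1)+u(f_2)$. By (c) these numbers are distinct. The passengers run out in the order $g_\ell,\dots,g_1$, and the last driver runs out after all of them. A link carries at most $D$ units, so it never runs out.

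There are at most $2D$ strokes, and each fills one buffer edge and empties one. The buffer edges that we need therefore exist.

When a passenger runs out, it is the last arc of $Q$, and it leaves in that stroke. The basis is then primed on the chain obtained by removing this passenger and the link before it. That link stays in the tree. We continue with the shorter chain.

*Changing the driver.* Suppose that there are two drivers and that $f_1$ has just left. Write $g_1=v\to w$, and let $y$ be the head of $f_1$. The tree contains the path $r,w,v,y$, and every other terminal is attached directly to $r$. Thus $\pi_v=-c(g_1)$ and $\pi_y=-c(g_1)-1$. By (a) and (c), the tail of $f_2$ is attached to $r$.

If the head of $f_2$ is $y$, enter $f_2$. It is eligible by (b). The only arc of the cycle without room is $w\to r$, so the buffer edge of $w$ leaves.

If the head of $f_2$ is $y'\ne y$, enter $f_2$ as in the priming step, and then enter the link $(y',v)$. The link is eligible because $c(f_2)+1<-c(g_1)$. Again the buffer edge of $w$ leaves.

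In both cases the basis is primed on the chain from $f_2$ to $g_1$, and the strokes resume.

*Returning to rest.* When the last driver has left, all working edges are non-basic and have the required flows. Now enter eligible arcs of buffer edges and links, in any order, until none remains. These edges have non-negative costs, so $\theta$ is always finite, and the process ends by Proposition 1. The final flow is optimal subject to the given flows on the working edges.

The exchange has altered the net outflow of each terminal on working edges by at most $2D$. Since the initial basis was ample, the buffer edges alone can absorb this change, at cost 0. Hence all links are finally empty, and every terminal has both a full and an empty buffer edge. Neither edge gives an eligible arc, so $\pi=0$. A link has cost 1 and therefore cannot be basic. The basis is at rest. ∎

## 4. The transshipment problem

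**Theorem 1.** *There is an absolute constant $C$ such that, whenever $m\le n\le m^2/\log m$, some simple digraph $G$ with $m$ vertices and at most $n$ edges has*
$$L_1(G)\ge\Big(\frac n{Cm}\Big)^m .$$

By (3), only the constant can be improved. Taking $n=\lfloor m^2/\log m\rfloor$ and applying Proposition 2 and (3), we find that the complete digraph has $L_1=m^{m-o(m)}$.

Let $p\ge1$, and let $q$ be a positive multiple of $2p$. We define a simple digraph $H(p,q)$, with all capacities infinite. It has a root and $4p+2$ terminals, with a link for each ordered pair of terminals. Each terminal has 32 buffer edges, each represented as in Proposition 3 by a vertex of demand 1 with two edges of cost 0. The terminals form two *sides*. Each side has a *summit*, $p$ *stations* $s_0,\dots,s_{p-1}$, and $p$ further terminals $y_0,\dots,y_{p-1}$.

The remaining vertices are *tokens* $1,\dots,q$. Odd tokens have demand 3 and belong to the first side. Even tokens have demand 2 and belong to the second. A token has an edge from each terminal of its side.

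Cut the tokens of each side, in increasing order, into *batches* of $p$. If token $i$ has place $h$ in its batch, where $0\le h<p$, then its *home* is $s_h$ and its *route* is

$$\text{summit},\ y_{p-1},\ s_{h+p-1},\ \dots,\ y_1,\ s_{h+1},\ y_0,\ s_h ,$$

with station indices taken modulo $p$. The edges from these terminals to token $i$ have costs $2p,2p-1,\dots,0$, in this order, multiplied by $(2p+1)^i$.

**Lemma 2.** $L_1(H(p,q))\ge(p!)^{q/p}\ge(p/3)^q.$

**Proof.** A token is *at* $w$ if it is a leaf of the tree attached to $w$. By Proposition 3, shifting it from $w$ to $v$ amounts to filling a working edge $(v,w)$ whose capacity is the demand of the token. Tokens that are not being shifted are leaves and lie on none of the cycles. So Lemma 1 applies, with $D=3$. Two successive shifts of one token may serve as the two drivers, since the second driver enters only after the first has left.

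We define a procedure Descend$(i)$. It starts with token $i$ at its summit and all smaller tokens at home. All larger tokens are at stations, no two of one batch at the same station. It ends with tokens $1,\dots,i$ at home.

> *Descend$(i)$.* Move token $i$ along its route by $p$ pairs of shifts, each pair ending at a station. Suppose that $i>1$ and that this station holds no larger token of the batch of $i$. Then, during this pair of shifts, carry token $i-1$ from its home to its summit as a passenger, and on arrival call Descend$(i-1)$.

If token $i$ has demand 3, the passenger is carried by the second shift of the pair. If it has demand 2, the two shifts are the drivers of one exchange. Every other shift is an exchange without passengers.

Condition (a) holds because tokens $i$ and $i-1$ are on different sides. Condition (b) holds because $(2p+1)^i>2p(2p+1)^{i-1}+1$ for $i\ge2$. Condition (c) holds because $3>2$, $2<3<4$, and a route repeats no terminal.

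It remains to check that the bases are ample. The *load* of a terminal is the total demand of the tokens at it. At rest, the number of full buffer edges of a terminal, minus its load, is fixed by $b$. Choose $b$ so that 16 buffer edges of each terminal are full when all tokens are at home.

Consider the start of an exchange made by Descend$(i)$. A batch containing neither $i$ nor $i-1$ lies wholly above or wholly below $i$, so it has exactly one token at each station of its side. Each side has at most one other batch. That batch has at most three tokens at any terminal: one larger than $i$, one smaller, and $i$ itself. So every load is within 9 of its value when all tokens are at home. Each terminal thus has at least 7 full and 7 empty buffer edges, as required.

Now call Descend$(q)$. A token $i>1$ in place $h$ has $p-1-h$ larger tokens in its batch, so Descend$(i)$ calls Descend$(i-1)$ exactly $h+1$ times. Token 1 has place 0, and there are $q/p$ batches. Hence Descend$(1)$ is called $(p!)^{q/p}$ times, and each call contains a non-degenerate iteration. ∎

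We record a consequence for use here and in Section 6. If $p\le m$ and $m-m/\log m\le q\le m$, then $p^{m-q}\le 2^m$, and so

$$L_1(H(p,q))\ge(p/6)^m.\tag{4}$$

**Proof of Theorem 1.** Take $C=12000$. If $n<1000m$, the claimed bound is less than 1. Otherwise let $p=\lfloor n/(1000m)\rfloor$, so that $n/(2000m)\le p\le m/(1000\log m)$. Let $q$ be the largest multiple of $2p$ not exceeding $m-200p$.

The graph $H(p,q)$ has $q+1+33(4p+2)\le m$ vertices. Add pendant vertices to reach $m$. The number of edges is then at most
$$q(2p+1)+(4p+2)^2+64(4p+2)+m\le 6pm\le n.$$
Since $q\ge m-202p\ge m-m/\log m$, the theorem follows from (4) and Proposition 2. ∎

## 5. The minimum cost flow problem

Let $K_P^\mu$ be a digraph on $P$ vertices in which every pair of vertices is joined by exactly $\mu$ edges. By Proposition 2 we may direct these edges as we please.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a $P$ such that, for all sufficiently large $\mu$,*
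$$L_2(K_P^\mu)\ge 2^{(1-\varepsilon)\mu P^2/2}.$$

The graph has fewer than $\mu P^2/2$ edges, so nearly every edge must serve as a binary digit, and few can be spent on buffers. We therefore divide the digits into groups. Capacities increase within a group but start afresh in the next. A group waits for the lower groups only in states that make one fixed demand on the buffers.

Put $\delta=\varepsilon/2$ and $\rho=2^{1-\delta/2}$. Choose integers $t$, $P$ and $j$, in this order, so that

$$\sum_{h=1}^t\rho^{-h}\ge1,\qquad \binom{P-3}2-2tP>(1-\delta)\frac{P^2}2,\tag{5}$$

$$j\ge2P^2,\qquad \frac{\rho^{j-1}-1}{2(2jD+1)^P}\ge2^{(1-\delta)j},\quad\text{where } D=2j+1.\tag{6}$$

These choices are possible because $2^{1-\delta}<\rho<2$. One vertex is the root and the others are terminals.

A *group* is a sequence of working edges $e_1,\dots,e_j$, called *bits*, in which any two bits whose indices differ by at most $t$ are vertex-disjoint. Bit $e_i$ has capacity $j+1+i$. A *state* of the group specifies which bits are full and which are empty. Its *signature* is the vector of net outflows that the bits produce at the terminals.

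A *tick* empties the full bit $e_i$ of least index and fills the bits $e_h$ with $\max(1,i-t)\le h<i$. Let $\sigma_0$ be the state in which only $e_j$ is full, and let $\sigma_h$ be the state after $h$ ticks.

**Lemma 3.** *The ticks lead from $\sigma_0$ to the state in which all bits are empty. There is a set $I$ of at least $2^{(1-\delta)j}$ indices $h\ge2$, all of the same parity, for which the states $\sigma_h$ have the same signature.*

**Proof.** Suppose that $e_i$ is the full bit of least index. By induction on $i$, the ticks empty all of $e_1,\dots,e_i$ without changing a higher bit. The number $F_i$ of ticks needed satisfies
$$F_i=1+F_{i-1}+\dots+F_{i-t},$$
where $F_h=0$ for $h\le0$. Thus $F_i=2^{i-1}$ for $i\le t+1$, and (5) gives $F_i\ge\rho^{i-1}$ for all $i$.

The entries of a signature are integers of absolute value at most $jD$. Classify the indices $2,\dots,F_j$ by parity and signature. There are at most $2(2jD+1)^P$ classes, so by (6) the largest one is big enough. ∎

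We call $\sigma_h$ a *waiting state* if $h\in I$. The last waiting state is the *idle state*.

**Proof of Theorem 2.** We first select a frame from $K_P^\mu$. Let $B=(j+4)D+1$. Give each terminal $2B$ buffer edges. Use two edges of each pair of terminals as links, of capacity $D+1$. Set two terminals aside as *special*.

List unused edges between the other $P-3$ terminals greedily, each vertex-disjoint from the preceding $t$ edges of the list. When no further edge can be added, every unlisted candidate meets one of at most $2t$ terminals. So at most $2tP\mu$ candidates are unlisted. Cut the list into groups $1,\dots,\gamma$ of $j$ consecutive edges, discarding the remainder. By (5), for large $\mu$,

$$j\gamma\ \ge\ (\mu-2)\binom{P-3}2-2tP\mu-j\ \ge\ (1-\delta)\frac{\mu P^2}2.\tag{7}$$

Give each group a *battery*, consisting of two working edges of capacity $j+1$ from the first special terminal to the second. Enough edges are available, since $2\gamma\le\mu P^2/j\le\mu/2$. Delete all edges not yet used.

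Order the working edges as follows: the bits of group 1, its battery, the bits of group 2, its battery, and so on. The $i$th edge in this order has cost $3^i$.

For each group, fix a set $I$ as in Lemma 3. We define a procedure Count$(\nu)$. It starts with groups $1,\dots,\nu$ idle, the higher groups in waiting states, battery $\nu$ full, and all other batteries empty. It ends with every group in the state in which it began, and with all batteries empty.

> *Count$(\nu)$.*
>
> 1. Tick group $\nu$ until all its bits are empty.
> 2. Empty battery $\nu$ and fill the bit $e_j$ of group $\nu$. The group is now in state $\sigma_0$.
> 3. Make ticks number $1,2,\dots,\max I$. If $\nu>1$, then for each $h\in I$ let ticks $h-1$ and $h$ each fill one edge of battery $\nu-1$, and call Count$(\nu-1)$ after tick $h$.

The pairs $\{h-1,h\}$ are disjoint, because the members of $I$ have the same parity.

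Each tick is an exchange. Its driver is the backward arc of the bit being emptied. Its passengers are the forward arcs of the bits being filled, in decreasing order, followed by the battery edge if there is one. Condition (a) follows from the definition of a group and the fact that no bit meets a special terminal. Condition (c) follows from the choice of capacities.

Step 2 is an exchange with two parallel drivers and one passenger, since $j+1<2j+1<2j+2$. In both kinds of exchange, every passenger precedes every driver in the order of the costs. So (b) follows from $\sum_{1\le h<i}(3^h+1)<3^i$.

Start at rest, with all groups idle, only battery $\gamma$ full, and $B$ full buffer edges at each terminal. Call Count$(\gamma)$. At the start of any exchange, all groups but at most one have their initial signatures. The exceptional group changes the net outflow of a terminal by at most $jD$. The battery edges are parallel and at most two of them are full, so they change it by at most $2D$. Each terminal therefore has at least $B-(j+2)D>2D$ buffer edges of each kind. The basis is ample, and Lemma 1 carries out the exchange.

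For $\nu>1$, Count$(\nu)$ calls Count$(\nu-1)$ at least $2^{(1-\delta)j}$ times, and Count$(1)$ makes at least this many exchanges. By (7), the number of non-degenerate iterations is at least
$$2^{(1-\delta)j\gamma}\ge2^{(1-\delta)^2\mu P^2/2}\ge2^{(1-\varepsilon)\mu P^2/2}.\qquad∎$$

## 6. Highly connected graphs

We now transfer the constructions to prescribed graphs. We use two results on simple undirected graphs with $m$ vertices. A set of vertices is a *connected dominating set* if it induces a connected subgraph and every other vertex has a neighbour in it.

**Proposition 4** (Censor-Hillel, Ghaffari and Kuhn [5]). *There is an absolute constant $\alpha>0$ such that every $k$-connected graph has at least $\alpha k/\log^5m$ pairwise disjoint connected dominating sets.*

**Proposition 5** (Censor-Hillel, Ghaffari, Giakkoupis, Haeupler and Kuhn [4]). *For each fixed $\lambda\in(0,1)$ there is a $K$ with the following property. If the vertices of a $(K\log m)$-connected graph are selected independently with probability $\lambda$, then the selected vertices induce a non-empty connected subgraph with probability tending to 1 as $m\to\infty$, uniformly over such graphs.*

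**Theorem 3.** *There is an absolute constant $C$ such that, if $G$ is obtained from a $k$-connected simple undirected graph by replacing each edge with two opposite edges, then*
$$L_1(G)\ge\Big(\frac k{C\log^6m}\Big)^m.$$

By (3), such graphs have $L_1(G)=\tau(G)^{1-o(1)}$ whenever $k=(\log m)^{\omega(1)}$ and $n/m\le k^{1+o(1)}$.

**Proof.** Take $\kappa\ge\alpha k/\log^5m$ disjoint connected dominating sets. Put $C=12000/\alpha$ and $p=\lfloor\kappa/(1000\log m)\rfloor$. If $p=0$, the claimed bound is less than 1.

Otherwise keep the $4p+3$ smallest sets, to serve as the root and the terminals. Together they have at most $7pm/\kappa\le m/(100\log m)$ vertices. Use $32(4p+2)$ of the other vertices for the buffers. Use $q$ more as tokens, where $q$ is the largest available multiple of $2p$. Since $\kappa\le m$, we have $q\ge m-m/(2\log m)$. Add any remaining vertices to the root set, which stays connected.

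Contract a spanning tree of each of the $4p+3$ sets. By domination, each contracted vertex is joined in both directions to every other vertex. The contracted graph therefore contains $H(p,q)$ as a spanning subgraph. Since $p\ge\kappa/(2000\log m)$, the result follows from (4) and Proposition 2. ∎

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is a $K$ such that every simple digraph $G$ with $m\ge K$ vertices and connectivity at least $K\log m$ satisfies*
$$2^{(1-\varepsilon)n}\le L_2(G)\le2^{(1+\varepsilon)n}.$$

**Proof.** We have $n\ge\frac12Km\log m$, so the upper bound follows from (3) when $K$ is large.

Take $P$ from Theorem 2, applied with $\varepsilon/2$. Colour the vertices independently and uniformly with $P$ colours. By Proposition 5, for large $K$, all colour classes are non-empty and connected with probability at least $2/3$.

The number of edges joining two given classes has mean $2n/P^2$. It is a sum of $n$ indicator variables, and those of vertex-disjoint edges are independent. An edge shares an end with at most $4m$ edges, so the variance is at most $4mn$. By Chebyshev's inequality, this number is less than $(1-\varepsilon/2)\,2n/P^2$ with probability at most $4P^4m/(\varepsilon^2n)$. For large $K$, these probabilities sum to less than $1/3$ over all pairs of classes.

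Hence some colouring has connected classes, every two of which are joined by at least $\mu=\lceil(1-\varepsilon/2)\,2n/P^2\rceil$ edges. Contracting a spanning tree of each class and deleting edges gives $K_P^\mu$. By Proposition 2 and Theorem 2,
$$L_2(G)\ge2^{(1-\varepsilon/2)^2n}\ge2^{(1-\varepsilon)n}.\qquad∎$$

Some connectivity hypothesis is necessary, even for dense graphs. Let $G$ consist of two equal complete digraphs with one common vertex. Each iteration affects only one of them, and the iterations affecting either one form a run on it. So $L_2(G)\le2^{(1/2+o(1))n}$. We do not know whether $K\log m$ can be replaced by $K$ in Theorem 4.

## 7. The role of degeneracy

The exchange procedure depends on the way in which Cunningham's rule breaks ties. The lower bounds nevertheless apply to every leaving rule. Add a small $\eta>0$ to $b_v$ for each $v\ne r$, and subtract $(m-1)\eta$ from $b_r$. By [6, Theorems 3 and 6], the new problem is non-degenerate, and its feasible bases are exactly the strongly feasible bases of the old one. Each of our runs then becomes a run of the ordinary simplex method in which no tie occurs. Thus Theorems 1–4 also hold for non-degenerate instances, and they give monotone paths of the stated lengths on simple flow polyhedra.

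For the maximum flow problem, Cunningham [6, Section 8] bounds the number of consecutive degenerate iterations by $m-2$, and he notes the apparent lack of a comparable bound for (2) in general. Imposing such a bound would not exclude the runs of Theorem 4. In those runs an exchange uses at most $2t+3$ iterations for priming, two for changing the driver, and $4D$ for strokes. Its return to rest takes place among the buffer edges and links, whose number depends only on $\varepsilon$. Every exchange contains a non-degenerate iteration. So these runs visit at least $2^{(1-\varepsilon)n}$ basic solutions, while their number of consecutive degenerate iterations is bounded by a function of $\varepsilon$ alone.
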